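# A converse Lyapunov theorem for exact distributed TD-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether primal-dual distributed temporal-difference (TD) learning still converges on every network when agents miss some of the shared transitions. In the tabular case, each agent would converge on its own. Nevertheless, convergence holds for all graphs and all detection probabilities if and only if the Markov chain is reversible. This follows from a converse Lyapunov theorem: stability of the primal-dual dynamics on every undirected graph forces the local matrices to share a quadratic Lyapunov function, up to block triangularization. The same condition is necessary for every exact linear method, including gradient tracking, EXTRA and exact diffusion, at every step-size. We also determine, within a factor π/2, how much a detection probability may vary across states before divergence becomes possible.

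## 1 Introduction

In distributed TD-learning, agents observe a common trajectory, receive private rewards, and exchange parameters over a graph. Plain consensus leaves a bias under a constant step-size. *Exact* methods remove it with a dual or tracking variable.

Lim and Lee [2025] analyze such a method, built on the dynamics of Wang and Elia [2011]. Its mean dynamics converge on every connected graph and for every coupling gain $\eta>0$. Their analysis allows the drift matrix $U$ to be non-symmetric, provided that $U+U^\top\succ0$. This hypothesis holds because every agent sees every transition.

Suppose instead that an agent detects a transition with a probability depending on the state, as a sensor with limited range would. In the tabular case, this does not affect the stability of single-agent TD or of plain consensus, but it can destroy positive definiteness. Is that hypothesis only a convenience of the proof, or does the algorithm need it? We show that it is needed, up to a change of coordinates and block triangularization. The contributions are the following.

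1. We characterize the sets of individually stable local matrices for which the primal-dual dynamics are stable on every graph (Theorem 2).
2. We prove that the same condition is necessary for every exact linear method, with any finite memory and any number of messages per step (Theorem 4).
3. For tabular TD with arbitrary detection probabilities, the condition is reversibility. Over all chains with discount factor $\gamma$, the tolerable relative spread of those probabilities lies between $\sqrt{1-\gamma^2}$ and $\frac\pi2\sqrt{1-\gamma^2}$ (Theorem 5).
4. We transfer convergence and divergence to i.i.d. and Markovian observations, and give a divergent example with four agents.

**Related Works.** Doan et al. [2019] give finite-time bounds for consensus TD. Tracking variants are studied by Wang et al. [2020] and, on directed graphs, by Yang et al. [2026]. Macua et al. [2015] handle different sampling distributions by using gradient TD. Ollivier [2018] shows that TD is a gradient method for reversible chains, which explains the positive half of our dichotomy.

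Passivity is a classical sufficient condition for stability on arbitrary graphs [Bürger et al., 2014; Hatanaka et al., 2018]. For convex optimization, NIDS has a network-independent step-size [Li et al., 2019]. Without passivity, convergence is known when the gain is large relative to the given network [Burbano Lombana and di Bernardo, 2016; Lee and Shim, 2020].

The closest converse results concern arbitrary passive environments [Khong and van der Schaft, 2018] or operator-valued uncertainties [Bercovici et al., 1996]. Lemma 9 is a variant of the latter results, proved with a factorization argument in the style of Rantzer [1996]. Our main step is to realize the destabilizing interconnections with an ordinary graph Laplacian, acting through a prescribed algorithm.

## 2 Preliminaries

### 2.1 Markov decision process

A fixed policy induces an irreducible transition matrix $P$ on the states $\{1,\dots,q\}$. Let $d$ be its stationary distribution, $D=\operatorname{diag}(d)$, and $\gamma\in(0,1)$. The chain is *reversible* if $DP$ is symmetric. We use the tabular features $e_s\in\mathbb R^q$, so the TD matrix is
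$$U_0:=D(I-\gamma P).$$

### 2.2 Multi-agent MDP with missed transitions

There are $N$ agents on a connected undirected graph with Laplacian $L$. Edges have positive weights, all equal to one if the graph is *unweighted*. For any matrix $M$, write $\bar M=M\otimes I_q$.

At time $k$, the shared transition is $(s_k,s_k')$. Agent $i$ has a reward $r_k^i$, which takes finitely many values and has conditional mean $R_i(s_k)$. Its *profile* $p_i\in(0,1]^q$ gives its detection probabilities. Given $s_k$, the indicator $\xi_k^i$ is Bernoulli$(p_i(s_k))$, independently of everything else. With $\Delta_i=\operatorname{diag}(p_i)$, the mean TD increment is $b_i-U_i\theta^i$, where
$$U_i=\Delta_iU_0,\qquad b_i=\Delta_iDR_i.$$

The common target is $\theta_c=(\sum_iU_i)^{-1}\sum_ib_i$. It is the value function of the reward $\sum_ip_i(s)R_i(s)/\sum_ip_i(s)$.

A matrix is *positive stable* if its eigenvalues lie in $\mathbb C_+=\{z:\operatorname{Re}z>0\}$. Each $U_i$ is positive stable, being strictly row diagonally dominant with positive diagonal.

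## 3 Analysis of primal-dual gradient dynamics

In this section, $\mathcal U$ is any finite nonempty set of real positive stable $q\times q$ matrices. A *network over $\mathcal U$* is a connected graph with local matrices $U_i=c_iV_i$, where $V_i\in\mathcal U$ and $c_i\in(0,1]$. The number $c_i$ represents the agent's overall sampling rate.

With $\mathbf U=\operatorname{diag}(U_1,\dots,U_N)$ and stacked vectors $\theta,w,b$, the primal-dual dynamics are
$$
\frac{d}{dt}\begin{bmatrix}\theta\\ w\end{bmatrix}
=\mathbf J\begin{bmatrix}\theta\\ w\end{bmatrix}+\begin{bmatrix}b\\0\end{bmatrix},
\qquad
\mathbf J=\begin{bmatrix}-\mathbf U-\eta\bar L&-\eta\bar L\\ \eta\bar L&0\end{bmatrix}.\tag{1}
$$
The average of the $w^i$ is constant and has no effect. We therefore say that (1) *converges* if $\mathbf J$ is Hurwitz on $\mathcal X=\{(\theta,w):\sum_iw^i=0\}$. This subspace contains the range of $\mathbf J$.

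**Definition 1.** The set $\mathcal U$ is *jointly dissipative* if, for every $t>0$, some $Q\succ0$ satisfies
$$QU+U^\top Q\succeq-2tQ\qquad\text{for all }U\in\mathcal U.$$

**Theorem 2.** *Fix any $\eta>0$. The following are equivalent.*

- *(a) $\mathcal U$ is jointly dissipative.*
- *(b) In some common basis, the matrices of $\mathcal U$ are block upper triangular, and every diagonal block $V$ satisfies $V+V^\top\succeq0$.*
- *(c) The dynamics (1) converge on every network over $\mathcal U$ for which $\sum_iU_i$ is nonsingular.*
- *(d) On no unweighted network over $\mathcal U$ does $\mathbf J$ have an eigenvalue in $\mathbb C_+$.*

Appendix C contains the proof. The substantial implication is (d)⇒(a), and it reflects a limitation of bias correction in general.

A *linear method* is specified by real polynomial matrices $\mathsf A(\lambda),\mathsf B(\lambda),\mathsf C(\lambda)$, where $\mathsf A$ is square, $\mathsf B$ is a column and $\mathsf C$ is a row. It runs
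$$
x^+=\mathsf A(\bar L)x+\mathsf B(\bar L)(b-\mathbf U\theta),\qquad \theta=\mathsf C(\bar L)x.
$$
Here $x^+$ means either $\dot x$ or $x_{k+1}-x_k$, and $\bar L$ is substituted in each entry. Gains and step-sizes are part of the coefficients. Define
$$
\begin{aligned}
G(z,\lambda)&=\mathsf C(\lambda)\big(zI-\mathsf A(\lambda)\big)^{-1}\mathsf B(\lambda),\\
T(z)&=\mathsf C(\bar L)\big(zI-\mathsf A(\bar L)+\mathsf B(\bar L)\mathbf U\mathsf C(\bar L)\big)^{-1}\mathsf B(\bar L).
\end{aligned}
$$

**Definition 3.** The method is *exact* if $G(\cdot,0)$ has a simple pole at $0$ and $G(\cdot,\lambda)$ has a zero at $0$ for all sufficiently small $\lambda>0$. It *diverges* on a network if $T$ has a pole in $\mathbb C_+$.

The pole and the zero are the necessary conditions for unbiased convergence in Sundararajan et al. [2019, Lemma 5]. We additionally require the pole to be simple. The dynamics (1), EXTRA, NIDS, exact diffusion and the gradient-tracking method DIGing are exact, since they all have
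$$
G(z,\lambda)=\frac{\alpha(1-\zeta_3\lambda)z}{z^2+\zeta_1\lambda z+\zeta_0\lambda+\zeta_2\lambda^2},\qquad \alpha>0,\quad(\zeta_0,\zeta_2)\ne0.
$$
A divergent method started at $x=0$ has unbounded $\theta$ for almost every $b$. This includes discrete time, because $|1+z|>1$ on $\mathbb C_+$.

**Theorem 4.** *Suppose that $\mathcal U$ is not jointly dissipative. For every exact linear method and every $\ell>0$, there is a network over $\mathcal U$ with $\|L\|\le\ell$ on which the method diverges.*

Appendix B contains the proof. It shows that an exact method, unless it already diverges, supports an almost undamped oscillation on a suitable graph. Weakly coupling such oscillators produces arbitrary lossless interconnections, and only jointly dissipative sets withstand all of them.

For $\ell\le1$, the matrix $I-L$ is symmetric, doubly stochastic and positive semidefinite. Thus the divergence occurs under the standard assumptions on mixing matrices.

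## 4 Distributed TD-learning

With missed transitions, the algorithm of Lim and Lee [2025] becomes
$$
\begin{aligned}
\delta_k^i&=r_k^i+\gamma\theta_k^i(s_k')-\theta_k^i(s_k),\\
\theta_{k+1}^i&=\theta_k^i+\alpha_k\big(\xi_k^i\delta_k^ie_{s_k}-\eta[\bar L\theta_k]^i-\eta[\bar Lw_k]^i\big),\\
w_{k+1}^i&=w_k^i+\alpha_k\eta[\bar L\theta_k]^i.
\end{aligned}\tag{2}
$$
Its mean dynamics are (1). Define the *spread* of a profile and the *sector angle* of the chain by
$$
\rho(p)=\frac{\max_sp(s)-\min_sp(s)}{\max_sp(s)+\min_sp(s)},\qquad
\varphi=\max_{x\in\mathbb C^q\setminus\{0\}}|\arg x^*U_0x|.
$$
The spread is less than one and ignores the overall sampling rate. Since $|x^*DPx|\le x^*Dx$, we have $\varphi\le\arcsin\gamma$. Moreover, $\varphi=0$ exactly when the chain is reversible.

**Theorem 5.**

1. *If $\rho(p_i)<\cos\varphi$ for all $i$, then (1) converges for every graph and every $\eta>0$. This covers all profiles on a reversible chain, and all spreads below $\sqrt{1-\gamma^2}$ on any chain.*
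2. *Suppose that the chain is not reversible. For every $\eta>0$, there are profiles and an unweighted graph for which $\mathbf J$ has an eigenvalue in $\mathbb C_+$. Every exact linear method diverges for some profiles and some weighted graph with $\|L\|\le1$.*
3. *If $\frac\pi2\sqrt{1-\gamma^2}<\rho<1$, then both conclusions of item 2 hold for some aperiodic chain, using only profiles of spread at most $\rho$.*

Appendix D contains the proof. By contrast, the plain consensus iteration $\theta\mapsto\bar W(\theta+\alpha(b-\mathbf U\theta))$ contracts in the maximum norm for every stochastic matrix $W$ and every $\alpha\in(0,1]$. On a non-reversible chain, every exact linear method loses this network-independent stability.

### 4.1 i.i.d. observation case

Choose $w_\infty$ with $\eta\bar Lw_\infty=b-\mathbf U(\mathbf 1\otimes\theta_c)$, and define the error of (2) by
$$x_k=\big(\theta_k-\mathbf 1\otimes\theta_c,\ \bar L\bar L^\dagger(w_k-w_\infty)\big)\in\mathcal X.$$
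Constants below may depend on the network and the MDP.

**Theorem 6.** *Let the observations be i.i.d. with $s_k\sim d$.*

1. *If (1) converges, then there is $c>0$ such that all sufficiently small constant step-sizes $\alpha$ give $\mathbb E\|x_k\|^2=O(e^{-c\alpha k}\|x_0\|^2+\alpha)$.*
2. *Suppose that $\mathbf J$ has an eigenvalue $z\in\mathbb C_+$. For almost every $x_0$, there is $c>0$ such that all deterministic step-sizes in $(0,1]$ give*
$$\|\mathbb Ex_k\|\ge c\,(1+\operatorname{Re}z)^{\alpha_0+\dots+\alpha_{k-1}}.$$
*If $\sum_k\alpha_k=\infty$, then $\mathbb E\theta_k$ is unbounded.*

### 4.2 Markovian observation case

**Theorem 7.** *Let $P$ be aperiodic, $s_0\sim d$ and $s_k'=s_{k+1}$. Let $\alpha$ be a sufficiently small constant step-size.*

1. *If (1) converges, then there are $c>0$ and $\tau=O(\log(1/\alpha))$ such that, for $k\ge\tau$,*
$$\mathbb E\|x_k\|^2=O\big(e^{-c\alpha(k-\tau)}(1+\|x_0\|^2)+\alpha\tau\big).$$
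2. *If $\mathbf J$ has an eigenvalue in $\mathbb C_+$, then $\mathbb E\|x_k\|$ grows exponentially for almost every $x_0$.*

Both theorems are proved in Appendix E.

## 5 Example

Take the cycle $s\mapsto s+1$ on four states, and four agents on the complete graph. Agent $a$ detects exactly the transitions leaving state $a$. Thus every transition is seen by exactly one agent.

For (1), put $z=4\eta y$. The matrix $G(z,L)$ has off-diagonal entries $G_1$ and diagonal entries $g+G_1$, where
$$
g=\frac{y}{4\eta(y^2+y+1)},\qquad G_1=\frac{y+1}{16\eta\,y(y^2+y+1)}.
$$
Let $\mathrm i=\sqrt{-1}$. The increments $u^a=\mathrm i^ae_a$ satisfy $u=-\mathbf U\,G(z,\bar L)u$ exactly when $4+g+(1-\mathrm i\gamma)G_1=0$. Hence any root $y\in\mathbb C_+$ of
$$64\eta\,y(y^2+y+1)+4y^2+(1-\mathrm i\gamma)(y+1)=0$$
gives an unstable eigenvalue of $\mathbf J$.

At $\eta=0$, the roots satisfy $1/y=-\frac12\pm\sqrt v$, where $v=\frac14-\frac4{1-\mathrm i\gamma}$. One root lies in $\mathbb C_+$ exactly when $(\operatorname{Im}v)^2>\frac14-\operatorname{Re}v$, which reduces to $3\gamma^2>1$.

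The dynamics therefore diverge whenever $\gamma>1/\sqrt3$ and $\eta$ is small enough. By continuity, this persists for nearby positive profiles and nearby aperiodic chains.

## 6 Conclusion

The quadratic Lyapunov condition behind primal-dual distributed TD-learning is necessary for stability on all networks, and no exact linear method avoids it. For tabular evaluation with arbitrary detection probabilities, it amounts to reversibility.

The general counterexamples can be large and poorly connected, and they use agents with low sampling rates. They do not exclude gains tuned to a known network. The criterion when sampling rates are bounded below, and the exact spread threshold in Theorem 5, remain open.

# Appendix

## A Notations and technical lemmas

An *$n$-stack* is a block diagonal matrix with $n$ blocks from $\mathcal U$, repetitions allowed. Scalars added to matrices denote multiples of the identity. A real symmetric matrix is *SDD* if $M_{aa}\ge\sum_{b\ne a}|M_{ab}|$ for all $a$. Convergence of rational functions means uniform convergence on compact subsets of the complement of some finite set.

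**Lemma 8.** *If scalar rational functions $f_\epsilon$ converge to a rational function $f\not\equiv0$ with a zero in $\mathbb C_+$, then eventually $f_\epsilon\not\equiv0$ and $f_\epsilon$ has a zero in $\mathbb C_+$.*

*Proof.* On a small circle around the zero, $f$ has positive winding number. Eventually $f_\epsilon$ has the same winding number, so it has more zeros than poles inside. ∎

**Lemma 9.** *Suppose that $\mathcal U$ is not jointly dissipative. For each $e\in\{1,-1\}$, there are an $n$-stack $\mathbf U$, a real symmetric $n\times n$ matrix $H$, and $z\in\mathbb C_+$ such that $z+\mathrm i\bar H+\mathbf U^{e}$ is singular.*

*Proof.* We first take $e=1$. Choose $t>0$ for which Definition 1 fails, and list the matrices $U+t$, $U\in\mathcal U$, as $V_j$.

The subspace $\{(QV_j+V_j^\top Q)_j:Q=Q^\top\}$ contains no tuple of positive definite matrices. Indeed, such a tuple would force $Q\succ0$ by Lyapunov's theorem. Separation gives $X_j\succeq0$, not all zero, with
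$$\sum_j(V_jX_j+X_jV_j^\top)=0.$$

Split the $X_j$ into nonzero terms $x_ax_a^\top$, and put $y_a=V_jx_a$ for the corresponding $j$. Let $X,Y$ have rows $x_a^\top,y_a^\top$. Then $Y^\top X+X^\top Y=0$, so the columns of $X+Y$ and of $X-Y$ have the same Gram matrix. Hence $X+Y=\Omega(X-Y)$ for an orthogonal $\Omega$. For the corresponding stack $\mathbf U$, the polynomial
$$f_\psi(z)=\det\big[(I+\mathbf U+z)-e^{\mathrm i\psi}\bar\Omega(I-\mathbf U-z)\big]$$
therefore satisfies $f_0(t)=0$. It is not identically zero for $\psi=0$, because $\|(I+\mathbf U+z)x\|>\|(I-\mathbf U-z)x\|$ for large real $z$ and all $x\ne0$.

By Lemma 8, we can choose a small $\psi$ such that $f_\psi$ has a zero $z\in\mathbb C_+$ and $\Omega'=e^{\mathrm i\psi}\Omega$ has no eigenvalue $-1$. Then $(I+\Omega')^{-1}(I-\Omega')=\mathrm iH_0$ with $H_0$ Hermitian, and $z+\mathrm i\bar H_0+\mathbf U$ has a null vector $x$.

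To obtain a real matrix, double the stack and take
$$H=\begin{bmatrix}\operatorname{Re}H_0&-\operatorname{Im}H_0\\ \operatorname{Im}H_0&\operatorname{Re}H_0\end{bmatrix}.$$
This matrix is symmetric, and $(x,-\mathrm ix)$ is the required null vector.

For $e=-1$, it suffices to show that $\mathcal U^{-1}$ is not jointly dissipative and apply the first case to it. Take $(\mathbf U+\bar Z)x=0$ with $Z=z+\mathrm iH$ as above. Then $y=\mathbf Ux\ne0$ satisfies $(\mathbf U^{-1}+\bar Z^{-1})y=0$. The Hermitian part of $Z^{-1}$ is at least $t_0I$ for some $t_0>0$. If $Q$ satisfied Definition 1 for $\mathcal U^{-1}$ with $t<t_0$, we would have
$$0=\operatorname{Re}\,y^*(I\otimes Q)(\mathbf U^{-1}+\bar Z^{-1})y\ge(t_0-t)\,y^*(I\otimes Q)y>0.\qquad∎$$

## B Proof of Theorem 4

Throughout this section, assume for contradiction that an exact method diverges on no network over $\mathcal U$ with $\|L\|\le\ell$.

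Call a rational $n\times n$ matrix function $F$ *safe* if, for every $c>0$ and every $n$-stack $\mathbf U$, the function $\det(I+c\bar F\mathbf U)$ either vanishes identically or has no zero in $\mathbb C_+$. Safety is preserved by:

- multiplication by a positive constant;
- substitutions $\sigma\mapsto\mathrm i\omega+\delta\sigma$, with $\omega$ real and $\delta>0$;
- passage to rational limits, by Lemma 8.

**Lemma 10.** *Let $M_\epsilon$ be SDD matrices, possibly of varying size, with $\|M_\epsilon\|\to0$. Let $0<c_\epsilon\to0$. If the leading $n\times n$ block of $c_\epsilon G(\epsilon\sigma,M_\epsilon)$ converges to a rational $F(\sigma)$ as $\epsilon\downarrow0$, then $F$ is safe.*

*Proof.* Suppose that $c$ and $\mathbf U$ violate safety, and put $\mathbf U_\epsilon=\operatorname{diag}(cc_\epsilon\mathbf U,0)$. The determinant $\det(I+G(z,\bar M_\epsilon)\mathbf U_\epsilon)$ involves only the leading block. By Lemma 8, it has a zero in $\mathbb C_+$ for small $\epsilon$.

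Fix such an $\epsilon$ with $cc_\epsilon\le1$ and $2\|M_\epsilon\|<\ell$, and write $M=M_\epsilon$. Form $T$ using $M$ and $\mathbf U_\epsilon$. The identity
$$\big(I+G(z,\bar M)\mathbf U_\epsilon\big)^{-1}=I-T(z)\mathbf U_\epsilon$$
shows that $T$ has a pole in $\mathbb C_+$.

We realize $M$ by the double cover of Gremban [1996]. Each index $a$ gives two vertices $a^+,a^-$ with the same local matrix.

- If $M_{ab}<0$, add edges $a^+b^+$ and $a^-b^-$ of weight $|M_{ab}|$.
- If $a\ne b$ and $M_{ab}>0$, add edges $a^+b^-$ and $a^-b^+$ of weight $M_{ab}$.
- Join $a^+$ to $a^-$ with weight $\frac12(M_{aa}-\sum_{b\ne a}|M_{ab}|)$.

The resulting Laplacian has norm below $\ell$ and acts as $M$ on vectors $(x,-x)$. The system splits into its symmetric and antisymmetric parts, so it retains the pole.

Having a pole in $\mathbb C_+$ is an open condition on $(L,\mathbf U)$. It is witnessed by $\oint z^jT(z)\,dz\ne0$, for some $j\ge0$, on a small circle avoiding the closed-loop eigenvalues. We may therefore add light edges to connect the graph, and replace zero local matrices by small positive multiples of a member of $\mathcal U$. This gives a divergent network, contrary to assumption. ∎

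**Lemma 11.** *Let $h\not\equiv0$ be a safe scalar function.*

1. *It has no zero or pole in $\mathbb C_+$.*
2. *If $h$ is real and odd, and $h(\sigma)\sim a(\sigma-\mathrm i\omega)^e$ at an imaginary zero or pole, then $e=\pm1$ and $a>0$.*

*Proof.* Let $u$ be an eigenvalue of a member of $\mathcal U$. On $\mathbb C_+$, a nonconstant safe scalar function omits the ray $\{-1/(cu):c>0\}$, which lies in the open left half-plane. The open mapping theorem gives item 1.

For item 2, the function $a\sigma^e=\lim_{\delta\downarrow0}\delta^{-e}h(\mathrm i\omega+\delta\sigma)$ is safe and is imaginary on the imaginary axis. It maps $\mathbb C_+$ onto a sector of opening $|e|\pi$ with imaginary boundary rays. This sector covers the open left half-plane unless $|e|=1$ and $a>0$. ∎

**Lemma 12.** *There are a real odd rational function $h$, with a zero or pole at some $\mathrm i\omega$, $\omega>0$, and a choice of sign, such that $K^{\pm1}h(\sigma K^{-1})$ is safe for every $n$ and every real symmetric $n\times n$ matrix $K$ sufficiently close to $I$.*

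*Proof.* **Step 1: scaling limits.** Write $G$ as a quotient of polynomials with denominator $\det(z-\mathsf A(\lambda))$. For $\kappa>0$, retain in each polynomial the monomials $z^a\lambda^b$ minimizing $a+\kappa b$. This gives
$$\epsilon^{-v(\kappa)}G(\epsilon\sigma,\epsilon^\kappa)\longrightarrow h_\kappa(\sigma),\tag{3}$$
where $v$ is continuous and piecewise affine, and $h_\kappa\not\equiv0$ is real and rational. We use three properties.

- Except at finitely many rational breakpoints, one monomial survives in each polynomial. Between breakpoints, $h_\kappa=g\sigma^j$ and $v(\kappa)=j+l\kappa$, with $g\ne0$ and the integers $j,l$ fixed.
- At a breakpoint, $h_\kappa$ is asymptotic at infinity to the monomial from the interval on the right, and at zero to the monomial from the left. If $\kappa$ has numerator $r$ in lowest terms, the surviving exponents of $z$ in each polynomial are congruent modulo $r$.
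- Exactness gives $(j,l)=(-1,0)$ for large $\kappa$, and $j\ge1$ for small $\kappa$.

Since $j$ changes, there is a largest $\kappa_1$ for which $h_{\kappa_1}$ is not a monomial. Then $v=-1$ on $[\kappa_1,\infty)$, and $h_\kappa=g_0/\sigma$ for $\kappa>\kappa_1$. If $r$ is the numerator of $\kappa_1$, then $\sigma h_{\kappa_1}(\sigma)$ is a rational function of $\sigma^r$.

For $K$ near $I$, the matrix $(\epsilon K)^{\kappa_1}$ is SDD. Applying (3) on each eigenspace of $K$ gives
$$\epsilon\,G\big(\epsilon\sigma,(\epsilon K)^{\kappa_1}\big)\longrightarrow K^{-1}h_{\kappa_1}(\sigma K^{-1}),$$
which is safe by Lemma 10.

The nonzero zeros and poles of $h_{\kappa_1}$ form a nonempty set invariant under rotation by $2\pi/r$. By Lemma 11 this set avoids $\mathbb C_+$, so $r\le2$. If $r=2$, the set is imaginary and $h_{\kappa_1}$ is odd, which proves the lemma in that case.

**Step 2: the case $r=1$.** Now $\kappa_1\le1$. Since $v(0+)\ge1$, the function $v$ has a largest zero $\kappa_0\in(0,\kappa_1)$. Choose $\kappa_2\in(\kappa_0,\kappa_1)$ so close to $\kappa_0$ that $(\kappa_0,\kappa_2]$ contains no breakpoint and
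$$0<\nu:=-v(\kappa_2)<\kappa_2.$$
On this interval $l<0$. Hence $h_{\kappa_2}=g\sigma^j$ with $j=-l\kappa_0>0$.

Choose $\kappa_3\in(1,1+\kappa_2-\nu)$ and set
$$\lambda_1=\epsilon^{\kappa_3},\qquad\lambda_2=\epsilon^{\kappa_2},\qquad m=\lceil\epsilon^{\nu-1}\rceil.$$
Then $m\to\infty$, $\lambda_2/m=o(\lambda_1)$ and $\lambda_1=o(\lambda_2)$. Using $m$ copies of $-K/(2m)$, define
$$
Y=\Big[I,\,-\frac K{2m},\dots,-\frac K{2m}\Big],\qquad
R=(YY^\top)^{-1}=\Big(I+\frac{K^2}{4m}\Big)^{-1}.
$$
The matrix $\Pi=Y^\top RY$ is an orthogonal projection with leading block $R$. Put
$$M_\epsilon=\lambda_1I+(\lambda_2-\lambda_1)\Pi.$$

In row $a\le n$ of $\Pi$, the diagonal entry tends to $1$, and the absolute off-diagonal sum tends to $\frac12\sum_b|K_{ab}|<1$. Every other row has absolute sum $O(1/m)$. Since $\lambda_2/m=o(\lambda_1)$, the matrix $M_\epsilon$ is SDD for small $\epsilon$.

Its only eigenvalues are $\lambda_1$ and $\lambda_2$. As $\kappa_3>\kappa_1$, the leading block of $\epsilon^\nu G(\epsilon\sigma,M_\epsilon)$ satisfies
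$$
\epsilon^\nu G(\epsilon\sigma,\lambda_2)R+\epsilon^\nu G(\epsilon\sigma,\lambda_1)(I-R)
\longrightarrow g\sigma^jI+\frac{g_0K^2}{4\sigma}.
$$
This limit is safe by Lemma 10.

In particular, $h(\sigma)=g\sigma^j+g_0/(4\sigma)$ is safe. Its zeros are the $(j+1)$-th roots of a nonzero number. They avoid $\mathbb C_+$, so $j=1$ and they are imaginary. Thus $h$ is odd, and the matrix limit equals $Kh(\sigma K^{-1})$. ∎

*Proof of Theorem 4.* Take $h$ and $\omega$ from Lemma 12. By Lemma 11, $h(\sigma)\sim a(\sigma-\mathrm i\omega)^e$ with $e=\pm1$ and $a>0$.

Given any real symmetric $H$, put $K=I-\delta H/\omega$. Then
$$(\mathrm i\omega+\delta\sigma)K^{-1}-\mathrm i\omega=\delta(\sigma+\mathrm iH)K^{-1}.$$
Consequently, as $\delta\downarrow0$,
$$\delta^{-e}K^{\pm1}h\big((\mathrm i\omega+\delta\sigma)K^{-1}\big)\longrightarrow a(\sigma+\mathrm iH)^e.$$
So $(\sigma+\mathrm iH)^e$ is safe for every $H$. However,
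$$
\det\big(I+(\sigma+\mathrm i\bar H)^e\mathbf U\big)=
\begin{cases}
\det(\sigma+\mathrm i\bar H+\mathbf U^{-1})\det\mathbf U,&e=1,\\
\det(\sigma+\mathrm i\bar H+\mathbf U)/\det(\sigma+\mathrm i\bar H),&e=-1.
\end{cases}
$$
Neither expression vanishes identically. In both cases, Lemma 9 supplies $H$ and $\mathbf U$ for which there is a zero in $\mathbb C_+$. This contradicts safety. ∎

## C Proof of Theorem 2

**(a)⇒(b).** Normalize the matrices in Definition 1 to have trace one, and let $t\downarrow0$ along a subsequence. The limit satisfies
$$Q\succeq0,\qquad\operatorname{tr}Q=1,\qquad QU+U^\top Q\succeq0\quad(U\in\mathcal U).\tag{4}$$
If $Qv=0$, then $v^\top(QU+U^\top Q)v=0$, so $QUv=0$. Thus $\ker Q$ is a common invariant subspace.

In a basis where the form $Q$ is $\operatorname{diag}(0,I)$, every $U$ is block upper triangular, and its last block satisfies $V+V^\top\succeq0$. The restrictions to $\ker Q$ are again jointly dissipative. Induction on the dimension gives (b).

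**(b)⇒(c).** The common basis makes $\mathbf J$ block triangular. Positive stability and nonsingularity of the sum pass to the diagonal blocks. We may therefore assume $U_i+U_i^\top\succeq0$.

Let $(\theta,w)$ be an eigenvector of $\mathbf J|_{\mathcal X}$ whose eigenvalue has $\operatorname{Re}z\ge0$. Then
$$\operatorname{Re}z\,(\|\theta\|^2+\|w\|^2)=-\operatorname{Re}\theta^*\mathbf U\theta-\eta\,\theta^*\bar L\theta.$$
Hence $\theta=\mathbf 1\otimes v$ and $zw=0$.

If $z\ne0$, then $w=0$ and $U_iv=-zv$, so positive stability forces $v=0$. If $z=0$, summing over agents gives $(\sum_iU_i)v=0$. Then $v=0$, and $\bar Lw=0$ gives $w=0$. Both cases are contradictions.

**(c)⇒(d).** The determinant of $\sum_iU_i$ is a nonzero polynomial in $c_1$. A slight decrease of $c_1$ makes it nonzero and preserves any eigenvalue in $\mathbb C_+$. Such an eigenvalue belongs to $\mathbf J|_{\mathcal X}$, contradicting (c).

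**(d)⇒(a).** Suppose that (a) fails. Theorem 4 gives a network with $N$ agents and weights $a_{ij}\le1$ for which $\mathbf J$ has an eigenvalue in $\mathbb C_+$.

Replace agent $i$ by a clique of $m$ agents with matrix $U_i$. Join cliques $i$ and $j$ by a matching of $\lfloor ma_{ij}\rfloor$ edges. For large $m$, this is a connected unweighted graph. With $V=I_N\otimes\mathbf 1_m/\sqrt m$, its Laplacian is
$$m(I-VV^\top)+L_m',\qquad\|L_m'\|\le2N,\qquad V^\top L_m'V\to L.$$
Split the variables into clique-wise constant vectors and their orthogonal complement. In operator norm, the new system matrix is
$$
\mathbf J_m=\begin{bmatrix}\mathbf J+o(1)&O(1)\\O(1)&\eta mJ_0+O(1)\end{bmatrix},
\qquad J_0=\begin{bmatrix}-I&-I\\I&0\end{bmatrix}.
$$
Since $\|J_0^{-1}\|\le2$, the Schur complement of the lower right block of $z-\mathbf J_m$ converges to $z-\mathbf J$. Lemma 8, applied to its determinant, gives an eigenvalue of $\mathbf J_m$ in $\mathbb C_+$. Thus (d) fails. ∎

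## D Proof of Theorem 5

Multiplying a profile by $c_i\in(0,1]$ gives a profile of the same spread, and $\sum_iU_i$ is always nonsingular. By Theorems 2 and 4, it suffices to decide joint dissipativity.

**Item 1.** Take the polar decomposition $U_0=OQ$, with $O$ orthogonal and $Q\succ0$. If $Ov=e^{\mathrm i\psi}v$ with $|\psi|\le\pi$, then $v^*U_0v=e^{\mathrm i\psi}v^*Qv$, so $|\psi|\le\varphi$. Therefore $y^\top Oy\ge\cos\varphi\,\|y\|^2$ for real $y$.

Write $\Delta_i=m_i(I+\Delta_i')$, where $m_i$ is the midpoint of the range of $p_i$ and $\|\Delta_i'\|=\rho(p_i)$. With $y=Qx$,
$$x^\top QU_ix=y^\top\Delta_iOy\ge m_i\big(\cos\varphi-\rho(p_i)\big)\|y\|^2\ge0.$$

**Item 2.** For $\epsilon\in(0,1)$, consider the $q$ profiles $(1-\epsilon)e_s+\epsilon\mathbf 1$. Suppose that their matrices are jointly dissipative for every $\epsilon$. Taking a subsequential limit in (4) gives $Q\succeq0$ of trace one with
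$$(e_s^\top Qx)(e_s^\top U_0x)\ge0\qquad\text{for all }s,x.$$
The second linear form is nonzero, so the first is a nonnegative multiple of it. Hence $Q=CU_0$ for a nonzero diagonal matrix $C\succeq0$.

Put $\mu(s)=C_{ss}d(s)$. Symmetry of $Q$ gives $\mu(s)P(s,s')=\mu(s')P(s',s)$. Thus $\mu$ is stationary, and irreducibility makes it a positive multiple of $d$. The chain is then reversible, a contradiction.

**Item 3.** Let $q$ be an odd prime and let $P$ be the cyclic shift. Consider all profiles with entries in $\{(1-\rho)/2,(1+\rho)/2\}$, and suppose that their matrices are jointly dissipative.

This set of matrices is invariant under conjugation by $P$. By averaging, each $Q$ in Definition 1 can be taken symmetric and circulant. For $\vartheta=2\pi k/q$ with $0<k<q$, the vector $x_s=\cos(\vartheta s)$ is an eigenvector of every such $Q$. Dividing by its eigenvalue and letting $t\downarrow0$ gives $x^\top\operatorname{diag}(p)U_0x\ge0$ for each of these profiles.

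Put $y=(I-\gamma P)x$, and choose the smaller probability wherever $x_sy_s>0$. Then
$$\sum_sx_sy_s\ge\rho\sum_s|x_sy_s|.$$
Write $1-\gamma e^{\mathrm i\vartheta}=\beta e^{\mathrm i\psi}$ with $\beta>0$. Since $2x_sy_s=\beta(\cos\psi+\cos(2\vartheta s+\psi))$,
$$\cos\psi\ge\frac\rho q\sum_s|\cos\psi+\cos(2\vartheta s+\psi)|.$$

Let $q\to\infty$ and $\vartheta\to\arccos\gamma$. Then $\cos\psi\to c:=\sqrt{1-\gamma^2}$, and the angles $2\vartheta s$ are equally spaced modulo $2\pi$. We obtain
$$
c\ge\frac\rho{2\pi}\int_0^{2\pi}|c+\cos u|\,du
\ge\frac\rho{2\pi}\int_0^{2\pi}(c+\cos u)\operatorname{sign}(\cos u)\,du=\frac{2\rho}\pi.
$$
This contradicts the choice of $\rho$. So joint dissipativity fails for some $q$.

By Theorem 2(d), its failure persists under small perturbations. Mixing $P$ slightly with the uniform transition matrix makes the chain aperiodic. ∎

## E Proofs of Theorems 6 and 7

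Let $o_k$ collect the transition, rewards and indicators. On $\mathcal X$, the update (2) has the form
$$x_{k+1}=x_k+\alpha_k\big(\mathbf J(o_k)x_k+\beta(o_k)\big).\tag{5}$$
The coefficients are bounded, with stationary means $\mathbf J$ and $0$.

**Convergence.** In the i.i.d. case, let $V$ be a quadratic Lyapunov function for $\mathbf J|_{\mathcal X}$. Expanding (5) gives constants $c,C>0$ with
$$\mathbb EV(x_{k+1})\le(1-2c\alpha+C\alpha^2)\,\mathbb EV(x_k)+C\alpha^2.$$
Iteration for $\alpha\le c/C$ proves Theorem 6(1).

Srikant and Ying [2019] prove the bound in Theorem 7(1) for any recursion (5) driven by a finite irreducible aperiodic chain, provided that the mean matrix is Hurwitz and the mean offset is zero. The chain $o_k$, restricted to its support, meets these conditions.

**Divergence under i.i.d. observations.** Let $y^*$ be a left eigenvector of $\mathbf J|_{\mathcal X}$ for $z$. Then
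$$y^*\mathbb Ex_k=y^*x_0\prod_{j<k}(1+\alpha_jz),\qquad |1+\alpha_jz|\ge1+\alpha_j\operatorname{Re}z\ge(1+\operatorname{Re}z)^{\alpha_j}.$$
This proves the lower bound whenever $y^*x_0\ne0$. If $\mathbb E\theta_k$ were bounded, then $\mathbb Ew_k$ would grow at most linearly in $\sum_{j<k}\alpha_j$. When that sum diverges, this contradicts the lower bound.

**Divergence under Markovian observations.** Put $\mu_k(s)=\mathbb E[x_k\mathbf 1\{s_k=s\}]$. The Markov property and stationarity give
$$\mu_{k+1}=(P^\top\otimes I+\alpha\mathcal N)\mu_k+\alpha f,\qquad\mu_0=d\otimes x_0,$$
where $f$ is constant and the $(s',s)$ block of $\mathcal N$ is $P(s,s')\,\mathbb E[\mathbf J(o)\mid s,s']$.

The eigenvalue $1$ of $P^\top\otimes I$ is semisimple. The compression of $\mathcal N$ to its eigenspace is
$$(\mathbf 1^\top\otimes I)\,\mathcal N\,(d\otimes I)=\mathbf J|_{\mathcal X}.$$
To first order, a semisimple eigenvalue splits according to the eigenvalues of this compression [Kato, 1966, Chapter II, §2.3]. The recursion therefore has an eigenvalue $z_\alpha=1+\alpha z+o(\alpha)$, of modulus greater than one for small $\alpha$.

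Let $y_\alpha^*$ be a corresponding unit left eigenvector. Every limit point of $y_\alpha$ as $\alpha\downarrow0$ has the form $\mathbf 1\otimes y$ with $y\ne0$. Hence the map $x_0\mapsto y_\alpha^*(d\otimes x_0)$ is nonzero for small $\alpha$.

The scalar $y_\alpha^*\mu_k$ follows an affine recursion with multiplier $z_\alpha$. It grows exponentially unless it starts at its fixed point, which happens only for a null set of $x_0$. Finally, $\mathbb E\|x_k\|\ge\|\mu_k\|\ge|y_\alpha^*\mu_k|$. ∎
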